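# Minimax Online Regression over Besov Spaces beyond the Embedding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liautaud, Gaillard and Wintenberger obtained minimax regret for online regression against the Besov spaces $B^s_{pq}$ with $s>d/p$, and left the rougher spaces open. We determine the minimax expected regret, up to logarithmic factors, for all $s>0$ and $0<p,q\le\infty$, in terms of a dimension $\gamma\in(0,d]$ of the time-averaged law of the inputs. The ratio $s/d$ is replaced by $\alpha=(s-(d-\gamma)/p)/\gamma$, and sublinear regret is possible exactly when $\alpha>0$. This covers discontinuous comparators, including functions of bounded variation in every dimension. For $s>d/p$, it recovers the known rates on arbitrary sequences and improves them on low-dimensional ones. One algorithm attains all these rates, for convex and exp-concave losses, with polylogarithmic cost per round. Our lower bounds also show that the rate $T^{1-1/p}$, sought in their open question for $s<d/p$, is unattainable.

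## 1 Introduction

In online regression, a learner is shown an input $x_t\in\mathcal X=[0,1)^d$ at each round $t=1,\dots,T$. It predicts a number $\hat y_t$ and pays $\ell_t(\hat y_t)$, where the convex loss $\ell_t$ is chosen by an adversary. Its *regret* against a function $f$ is
$$R_T(f)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big).$$

Liautaud, Gaillard and Wintenberger (2025), hereafter LGW, designed wavelet algorithms that compete with $B^s_{pq}$ for $p,q\ge1$ and $s>d/p$. Up to logarithms, their regret is
$$T^{\max\{\frac12,\,1-\alpha\}}\ \text{ for convex losses},\qquad T^{\max\{\frac1{2\alpha+1},\,1-\alpha\}}\ \text{ for exp-concave losses},\tag{1}$$
with $\alpha=s/d$. The condition $s>d/p$ forces $f$ to be continuous, so it excludes jumps and edges.

We remove this condition. Below the threshold, the answer depends on how much the inputs can concentrate. If their time-averaged law has dimension $\gamma$, in the sense of Assumption 1, the minimax rates for $p\ge1$ are given by (1) with
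$$\alpha=\frac1\gamma\Big(s-\frac{d-\gamma}{p}\Big)=\frac1p+\frac{s-d/p}{\gamma},\tag{2}$$
provided that $\alpha>0$. Otherwise the regret is linear. An additional phase appears for $p<1$.

**Online nonparametric regression.** Minimax rates under entropy conditions are due to Rakhlin and Sridharan (2015). Constructive methods for continuous comparators include those of Vovk (2007), Gaillard and Gerchinovitz (2015) and Zadorozhnyi et al. (2021). The sequel to LGW on batch estimation (Liautaud et al., 2026) keeps the condition $s>d/p$.

For $s<d/p$, Appendix D of LGW sketches a bound $T^{1-s/d}$ for uniformly spread inputs. It asks for an algorithm attaining the rate $T^{1-1/p}$ stated by Rakhlin and Sridharan (2015, §5.8). We show that none exists. Table 1 compares the results.

| Source | Smoothness | Inputs | Regret |
|---|---|---|---|
| LGW, Theorems 1–2 | $s>d/p$ | arbitrary | (1) with $\alpha=s/d$ |
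| LGW, Appendix D | $s<d/p$ | uniform | $T^{1-s/d}$ (sketch) |
| **This work** | $s>d/p$ | dimension at most $\gamma$ | (1) with (2), optimal |
| **This work** | $(d-\gamma)/p<s\le d/p$ | dimension at least $\gamma$ | (1) with (2), optimal |
| **This work** | $s\le(d-\gamma)/p$ | dimension at least $\gamma$ | $T$, optimal |

*Table 1: Regret for $p\ge1$, up to logarithmic factors.*

**Constrained inputs.** Smoothed adversaries, whose inputs have bounded conditional densities, go back to Rakhlin, Sridharan and Tewari (2011). The regression bounds of Block et al. (2022), Blanchard (2025) and Chen and Yu (2026) are expressed through quantities such as the fat-shattering dimension or the pseudo-dimension. These are infinite when $s<d/p$. Chatterjee and Goswami (2023) predict signals of bounded variation on a lattice, with stochastic noise in the responses. Kuzborskij and Cesa-Bianchi (2020) adapt to the dimension of the inputs for Lipschitz comparators. The quantity $s-(d-\gamma)/p$ in (2) is the classical smoothness of a trace on a $\gamma$-dimensional set (Jonsson and Wallin, 1984).

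**Wavelets and local adaptivity.** Our main tool is an oracle inequality valid on every sequence, in which each wavelet coefficient has a capped cost. It is an online counterpart of the ideal adaptation of Donoho and Johnstone (1994). The matching lower bound uses hyperrectangles of coefficients, in the spirit of Donoho, Liu and MacGibbon (1990). Together they also handle classes whose three Besov parameters vary over the domain, a second extension that LGW left open.

**Context and notation.** We take $T\ge2$. Losses are convex and $1$-Lipschitz, and the learner observes a subgradient $g_t\in[-1,1]$ of $\ell_t$ at $\hat y_t$. We write $[y]_B$ for $y$ clipped to $[-B,B]$, and $\rho(\nu)=\min\{\nu,\sqrt\nu\}$. The partition of $\mathcal X$ into half-open dyadic cubes of side $2^{-j}$ is $\mathcal D_j$. Constants $C$ depend on $d$ and the wavelet basis, and on $s,p,\gamma$ where these appear.

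The environment may be randomized and adaptive, and it may know $f$. Its *occupation measure* is
$$\mu(E)=\frac1T\sum_{t=1}^T\mathbb P(x_t\in E).$$
We bound $\mathbb ER_T(f)$ for each fixed $f$, which is the oblivious regret studied by Blanchard (2025). For a deterministic sequence, $\mu$ is the empirical measure and this is the usual regret.

When $s<d/p$, the comparator cannot be chosen after seeing the realized inputs. Indeed, a smooth bump of height one has vanishing Besov norm as its width shrinks. The unit ball therefore fits arbitrary signs at any $T$ distinct points.

## 2 Background and function representation

**Wavelet basis.** We use a continuous, tensor-product, boundary-corrected Daubechies basis on the cube (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, §4.3). Level $0$ consists of the coarsest scaling functions, and levels $1,2,\dots$ of the successive wavelets. Let $\Lambda_j$ index level $j$, and write $|\lambda|=j$ for $\lambda\in\Lambda_j$. We normalize so that $\|\psi_\lambda\|_\infty=1$. For an integrable Borel function $f$, set
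$$c_\lambda=\frac{\langle f,\psi_\lambda\rangle}{\|\psi_\lambda\|_2^2},\qquad P_jf=\sum_{|\lambda|<j}c_\lambda\psi_\lambda,\qquad S_\lambda=\{x\in\mathcal X:\psi_\lambda(x)\ne0\}.$$

Up to dilation and translation there are finitely many wavelets and scaling functions, all continuous and compactly supported. Hence there are integers $U,j_1\ge1$ with the following standard properties.

- **(W1)** The set $S_\lambda$ has diameter at most $U2^{-|\lambda|}$. For $Q\in\mathcal D_j$, the set $\Lambda(Q)=\{\lambda\in\Lambda_j:S_\lambda\cap Q\neq\emptyset\}$ has at most $U$ elements.
- **(W2)** For $Q\in\mathcal D_j$, let $\phi_Q:Q\to[-1,1]^U$ list the scaling functions of the range of $P_j$ that meet $Q$, normalized in the same way and padded with zeros. If $|f|\le1$, then $P_jf=\langle v,\phi_Q\rangle$ on $Q$ for some $v\in[-U,U]^U$, and $|c_\lambda|\le U$ for all $\lambda$.
- **(W3)** Every $Q\in\mathcal D_j$ contains some $S_\lambda$ with $|\lambda|=j+j_1$. Each set $\{|\psi_\lambda|\ge1/2\}$ has volume at least $2^{-|\lambda|d}/U$.

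**Besov spaces.** For $s>0$ and $0<p,q\le\infty$, define
$$\|f\|_{B^s_{pq}}=\Big\|\Big(2^{j(s-d/p)}\,\|(c_\lambda)_{\lambda\in\Lambda_j}\|_p\Big)_{j\ge0}\Big\|_q .$$
Up to constants, this is the wavelet norm used by LGW.

Such a norm ignores Lebesgue null sets, whereas $\mu$ may charge them. We therefore call $f$ *admissible* if $P_jf\to f$ holds $\mu$-almost everywhere. Wavelet expansions converge at Lebesgue points. So every continuous $f$ is admissible, and every $f$ is admissible when $\mu$ has a density.

**Dimension of the inputs.** Concentration of the inputs hurts below the threshold $s=d/p$ and helps above it. The assumption takes a different form on each side.

**Assumption 1.** *Let $\gamma\in(0,d]$ and $A\ge1$. For every $j\ge0$:*

*(a) if $s\le d/p$, every $Q\in\mathcal D_j$ satisfies $\mu(Q)\le A2^{-j\gamma}$;*

*(b) if $s>d/p$, at most $A2^{j\gamma}$ cubes $Q\in\mathcal D_j$ have $\mu(Q)>0$.*

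Condition (b) always holds with $\gamma=d$ and $A=1$, which is the setting of LGW. Condition (a) holds with $\gamma=d$ for any smoothed adversary whose conditional densities are at most $A$. It is weaker than smoothness, because it constrains only the average of the marginal laws.

With $\alpha$ as in (2) and a radius $L>0$, define
$$L_*=LA^{|\alpha-1/p|},\qquad J_*=\begin{cases}\gamma^{-1}\log_2(AT)&\text{in case (a)},\\[2pt] \alpha\,(s-d/p)^{-1}\log_2T&\text{in case (b)}.\end{cases}$$
Our algorithms use $J$ levels, and any integer $J\ge J_*$ will do. For fixed parameters, $J=\lceil\log_2^2T\rceil$ works for all large $T$ and requires no knowledge of them.

**Approximation results.** The next lemma groups the wavelets by how often they are visited, across all levels. It is proved in Appendix A.

**Lemma 1.** *Suppose that Assumption 1 holds, $\alpha>0$ and $\|f\|_{B^s_{pq}}\le L$. Let $\bar p=\min\{1,p\}$ and $0<\theta\le\bar p$.*

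*(i) The indices with $|\lambda|<J$ and $\mu(S_\lambda)>0$ can be partitioned into blocks $\mathcal B_M$, $M\in\{1,2,4,\dots\}$, such that $\mu(S_\lambda)\le1/M$ on $\mathcal B_M$ and*
$$\sum_{\lambda\in\mathcal B_M}|c_\lambda|^\theta\le C_\theta\,L_*^\theta M^{1-\alpha\theta}.$$
*If $s=d/p$, the right side is multiplied by $J$.*

*(ii) Let $f$ be admissible and $J\ge J_*$. If $p\ge1$ or $|f|\le1$, then $\|f-P_Jf\|_{L^1(\mu)}\le C(L_*T^{-\alpha})^{\bar p}$.*

## 3 Parameter-free prediction against rough comparators

We first treat convex losses on $\mathbb R$, with no bound on the comparator.

### 3.1 Algorithm: coordinatewise wavelet learning

The method of this section is Algorithm 1 of LGW with a particular scalar update. The update is a variant of the Gaussian potentials of McMahan and Orabona (2014) and Mhammedi and Koolen (2020).

**The scalar rule.** Set $D=UJ$ and $\delta=1/(DT)$. At its $i$-th step, the rule is given a hint $h_i>0$, outputs $w_i$, and receives a gradient $z_i$ with $|z_i|\le h_i$. With $Z_i=\sum_{k\le i}z_k$ and $V_i=\delta^2+\sum_{k\le i}h_k^2$, its output is
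$$w_i=\frac{\Phi(Z_{i-1}-h_i,V_i)-\Phi(Z_{i-1}+h_i,V_i)}{2h_i},\qquad \Phi(Z,V)=\frac{\delta^2}{\sqrt V}\,e^{Z^2/(2V)}.$$

We also need the constraint reduction of Cutkosky and Orabona (2018), in the form given by Cutkosky (2020). For $|u|\le B$,
$$z\,([w]_B-u)\le\tilde z\,(w-u),\qquad\text{where }\tilde z=z\,\mathbf 1\{z(w-[w]_B)\ge0\}.\tag{3}$$
This is immediate when the indicator equals one. Otherwise the left side is nonpositive. The *clipped rule* outputs $[w_i]_U$ and passes $\tilde z_i$, computed with $B=U$, to the scalar rule.

**Lemma 2.** *For all $n$ and $u\in\mathbb R$, the scalar rule satisfies*
$$\sum_{i\le n}z_i(w_i-u)\le\delta+2|u|\sqrt{V_n\log(1+|u|V_n/\delta^2)}.$$
*The outputs of the clipped rule satisfy the same bound for $|u|\le U$.*

> **Algorithm 1.** Keep one scalar rule for each $\lambda$ with $|\lambda|<J$. It is active when $x_t\in S_\lambda$. At round $t$:
> 1. Give each active rule the hint $|\psi_\lambda(x_t)|$ and obtain its output $w_\lambda$.
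> 2. Predict $\hat y_t=\sum_{\lambda\text{ active}} w_\lambda\psi_\lambda(x_t)$.
> 3. Give each active rule the gradient $g_t\psi_\lambda(x_t)$.

### 3.2 Regret analysis of Algorithm 1

**Theorem 1 (Unbounded comparators).** *Let $p\ge1$, $\alpha>0$ and $J\ge J_*$, and suppose that Assumption 1 holds. For every admissible $f$ with $\|f\|_{B^s_{pq}}\le L$, Algorithm 1 satisfies*
$$\mathbb ER_T(f)\le1+C\sqrt{J+\log(T(1+L))}\;L_*\,T^{\max\{1/2,\,1-\alpha\}}.$$
*The last term is multiplied by $\log T$ if $\alpha=1/2$, and by $J$ if $s=d/p$.*

Lemma 2 and Theorem 1 are proved in Appendix A.

**Comparison with LGW.** For $s>d/p$, take $\gamma=d$ and $A=1$. This gives the rates of their Theorem 1 on every individual sequence, and their choice of $J$ satisfies $J\ge J_*$. For $s\le d/p$, the comparator may now be discontinuous and unbounded.

The factor $L_*T^{\max\{1/2,1-\alpha\}}$ is optimal, with $A=1$ in case (b). To see this, apply Theorem 3(ii) below with the absolute loss and radius $L/L_*$, and multiply comparators and responses by $L_*$.

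## 4 Adaptive learning of curvature and input geometry

From now on, predictions and comparators take values in $[-1,1]$, and losses need only be defined there. For a range $[-B,B]$ and $G$-Lipschitz losses, apply the results to $f/B$ and $\ell_t(B\,\cdot)/(GB)$.

We assume that every $e^{-\kappa\ell_t}$ is concave, for some unknown $\kappa\in[0,1]$. The value $\kappa=0$ allows all convex losses. Put
$$\tau=\min\{1/\kappa,\sqrt T\}.$$

### 4.1 Algorithm: local Newton steps with shared details

As in LGW, each dyadic cube carries experts that are awake only when the input falls in it. Each of our experts learns its scaling coefficients by Online Newton Step (ONS). The detail coefficients are shared between experts and are trained on losses with a quadratic penalty. This penalty lets us analyze the coarse and fine parts separately, even when the comparator is poorly approximated in the supremum norm.

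The aggregation uses the Prod update of Gaillard, Stoltz and van Erven (2014). The grid of learning rates and the use of surrogate losses follow van Erven and Koolen (2016).

**Components.** Let $Y=U^2(J+1)$ and $\mathcal H=\{2^{-i}/(24Y):0\le i\le\lceil\log_2\sqrt T\rceil\}$. For each $\eta\in\mathcal H$ we keep:

- for each $Q\in\mathcal D_j$ with $j\le J$, a weight $W_{Q,\eta}$, initially $1$, and an ONS iterate $v_{Q,\eta}\in[-U,U]^U$, tuned for $\eta$-exp-concave losses with gradients of norm at most $2\sqrt U$;
- for each $Q\in\mathcal D_j$ with $j<J$ and each $\lambda\in\Lambda(Q)$, a clipped rule with output $w_{Q,\lambda,\eta}$. It is active when $x_t\in Q\cap S_\lambda$, with hint $2|\psi_\lambda(x_t)|$.

> **Algorithm 2.** At round $t$, let $Q_j\in\mathcal D_j$ be the cube containing $x_t$.
> 1. For $0\le j\le J$ and $\eta\in\mathcal H$, compute
> $$a_{j,\eta}=\langle v_{Q_j,\eta},\phi_{Q_j}(x_t)\rangle,\qquad b_{j,\eta}=\sum_{i=j}^{J-1}\sum_{\lambda\in\Lambda(Q_i)}w_{Q_i,\lambda,\eta}\,\psi_\lambda(x_t).$$
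> 2. Let $\tilde y_t$ be the average of the numbers $a_{j,\eta}+b_{j,\eta}$, with weights proportional to $\eta W_{Q_j,\eta}$. Predict $\hat y_t=[\tilde y_t]_1$.
> 3. Observe $g_t$ and set $\tilde g_t=g_t\mathbf 1\{g_t(\tilde y_t-\hat y_t)\ge0\}$.
> 4. Multiply each $W_{Q_j,\eta}$ by $1+\eta\tilde g_t(\tilde y_t-a_{j,\eta}-b_{j,\eta})$.
> 5. Update each $v_{Q_j,\eta}$ on the loss $v\mapsto H_t(\langle v,\phi_{Q_j}(x_t)\rangle)$, where $H_t(a)=\tilde g_ta+2\eta\tilde g_t^2(\tilde y_t-a)^2$.
> 6. Give each active clipped rule the derivative, at its output, of $\chi_t(w)=zw+2\eta Dz^2w^2$, where $z=\tilde g_t\psi_\lambda(x_t)$.

**Complexity.** Components are created when first used, and the $b_{j,\eta}$ are partial sums. For a fixed dimension and basis, a round takes $O(J\log T)$ basis evaluations, scalar updates and ONS steps of bounded dimension. The only inputs are $T$ and $J$.

### 4.2 Regret guarantees for Algorithm 2

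The first guarantee requires nothing of the inputs and no smoothness of $f$. Write $\|\psi\|_T^2=\sum_{t\le T}\psi(x_t)^2$.

**Theorem 2 (Oracle inequality).** *For every $J\ge1$, on every sequence, and simultaneously for all Borel $f:\mathcal X\to[-1,1]$, Algorithm 2 satisfies*
$$R_T(f)\le CJ^2\log(JT)\Big(\tau+\sum_{|\lambda|<J}\min\big\{\tau,\,|c_\lambda|\,\|\psi_\lambda\|_T\big\}\Big)+2\sum_{t=1}^T|f-P_Jf|(x_t).$$

The proof is in Appendix B. For $\alpha>0$, define
$$\mathsf r_T=T\min\{1,L_*T^{-\alpha}\}^{\theta},\qquad\theta=\begin{cases}\min\{1,\,p,\,\frac1{2\alpha}\}&\text{if }\kappa=0,\\[2pt] \min\{1,\,p,\,\frac2{2\alpha+1}\}&\text{if }\kappa>0.\end{cases}$$
For $\alpha\le0$, set $\mathsf r_T=T$. Our lower bounds use the losses
$$\ell_t(y)=\tfrac18(\kappa y^2-2\xi_ty),\qquad\xi_t\in\{-1,1\}.\tag{4}$$
They are $\kappa$-exp-concave, since $|\ell_t'|\le1/2$ and $\ell_t''=\kappa/4$. Up to scaling and an additive constant, they are the absolute loss when $\kappa=0$ and the square loss when $\kappa=1$.

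**Theorem 3 (Minimax regret over all Besov balls).** *Let $s>0$, $0<p,q\le\infty$, $\gamma\in(0,d]$, $A\ge1$ and $L_*\ge1$. Let $\mathcal F$ consist of the admissible $f$ with $|f|\le1$ and $\|f\|_{B^s_{pq}}\le L$. Here $C$ may also depend on $\kappa$.*

*(i) If $\alpha>0$ and $J\ge J_*$, then in every environment satisfying Assumption 1, Algorithm 2 has*
$$\mathbb ER_T(f)\le CJ^3\log^2(JT)\,\mathsf r_T\qquad\text{for all }f\in\mathcal F.$$

*(ii) In case (b), take $A=1$. For every learner, possibly randomized, there are a continuous $f\in\mathcal F$ and an environment satisfying Assumption 1, with i.i.d. inputs and losses (4), such that*
$$\mathbb ER_T(f)\ge\mathsf r_T/C.$$

The proof is in Appendix C. For $p\ge1$ and fixed $L,A$, the rate $\mathsf r_T$ is (1). For $p<1$, the exponent $1-\alpha$ in (1) becomes $1-\alpha p$.

**The open question of LGW.** Let $p>2$ and $s<d/p$. With $\gamma=d$ and $A=1$, part (ii) gives square-loss regret of order at least $T^{1-s/d}$ for i.i.d. uniform inputs. This is polynomially larger than $T^{1-1/p}$. With unrestricted inputs, taking $\gamma=d-sp$ gives linear regret. The uniform convexity argument behind $T^{1-1/p}$ needs point evaluations to be bounded functionals, which fails in this range.

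**Bounded variation.** Functions of bounded variation belong to $B^1_{1\infty}$. For $d\ge2$, the minimax regret of this class against smoothed adversaries with density bound $A$ is
$$\min\{T,\;L(AT)^{1-1/d}\}$$
up to logarithms, for both kinds of losses. More generally, sublinear regret is possible exactly when $\gamma>d-1$. For $d=1$, the exp-concave rate is $T^{1/3}$ for every $\gamma>0$, and $A$ enters only through logarithms.

**Faster rates above the threshold.** If $s>d/p$ and $\gamma<d$, then $\alpha>s/d$. For example, let $d=6$, $s=2$ and $p=4$, and let the inputs be any sequence on an unknown curve of bounded length. The exp-concave rate improves from $T^{2/3}$ to $T^{2/5}$.

**General input laws and local regularity.** Call a set $\mathcal C$ of coefficient sequences *solid* if $c\in\mathcal C$ and $|c'_\lambda|\le|c_\lambda|$ for all $\lambda$ imply $c'\in\mathcal C$. Fix any probability measure $\mu$, and let $\mathcal F_{\mathcal C}$ consist of the admissible $f$ with $|f|\le1$ and coefficients in $\mathcal C$. Define
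$$\mathcal V_T=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_{\mathcal C}}\ \sup_{\text{environments}}\mathbb ER_T(f),$$
where the environments draw their inputs i.i.d. from $\mu$ and use $1$-Lipschitz, $\kappa$-exp-concave losses. The learners in this infimum may know $\mu$, $\mathcal C$ and $\kappa$.

**Theorem 4.** *Let $\mathcal C$ be solid, and suppose that $\mathcal F_{\mathcal C}$ contains the constant $1$. In every environment with occupation measure $\mu$, and for all $f\in\mathcal F_{\mathcal C}$, Algorithm 2 satisfies*
$$\mathbb ER_T(f)\le CJ^3\log(JT)\,\mathcal V_T+2T\|f-P_Jf\|_{L^1(\mu)}.$$

The proof is in Appendix D. As an application, partition $\mathcal X$ into finitely many regions $\mathcal X_n$. Require the coefficients whose supports meet $\mathcal X_n$ to have $B^{s_n}_{p_nq_n}$ norm at most $L_n$, with $s_n>d/p_n$ and radii large enough to admit the constant $1$. This constraint is solid, and
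$$\|f-P_Jf\|_{L^1(\mu)}\le C\max_nL_n2^{-J(s_n-d/p_n)}.$$
With $J=\lceil\log_2^2T\rceil$, Algorithm 2 is therefore minimax up to logarithms over these fully local classes, for every input law.

## Conclusion and perspectives

The trace exponent (2) governs online regression over Besov balls on both sides of the embedding threshold, and one algorithm attains the resulting rates. The bounds match up to logarithmic factors, which we have not optimized. We also leave open the sharp dependence on $A$ in case (b), and high-probability bounds for smoothed adversaries when $s\le d/p$.

# Appendix

## A Proof of Theorem 1

**Step 1: Proof of Lemma 1(i).** Let $M_\lambda$ be the largest power of two not exceeding
$$1/\mu(S_\lambda)\ \text{ in case (a)},\qquad\min\{1/\mu(S_\lambda),\,A2^{|\lambda|\gamma}\}\ \text{ in case (b)}.$$
Put $\mathcal B_M=\{\lambda:M_\lambda=M\}$. Then $\mu(S_\lambda)\le1/M$ on $\mathcal B_M$.

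We claim that $|\mathcal B_M\cap\Lambda_j|\le2UM$. In case (b) with $A2^{j\gamma}<2M$, at most $UA2^{j\gamma}$ indices of level $j$ have positive mass. In all other situations, each $\lambda\in\mathcal B_M\cap\Lambda_j$ has $\mu(S_\lambda)>1/(2M)$, while $\sum_{\lambda\in\Lambda_j}\mu(S_\lambda)\le U$ by (W1). This proves the claim.

Since $d/p-s=\gamma(1/p-\alpha)$, Hölder's inequality gives
$$\sum_{\lambda\in\mathcal B_M\cap\Lambda_j}|c_\lambda|^\theta\le(2UM)^{1-\theta/p}\big(L\,2^{j\gamma(1/p-\alpha)}\big)^\theta.\tag{5}$$

In case (a), we have $1/p-\alpha\ge0$ and $\mu(S_\lambda)\le CA2^{-j\gamma}$. So level $j$ meets $\mathcal B_M$ only if $2^{j\gamma}\le CAM$. In case (b), we have $1/p-\alpha<0$, and level $j$ meets $\mathcal B_M$ only if $2^{j\gamma}\ge M/A$.

In both cases the right side of (5) is at most $CL_*^\theta M^{1-\alpha\theta}$ on every level that meets $\mathcal B_M$. It is geometric in $j$ unless $s=d/p$, in which case we sum over at most $J$ levels.

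**Step 2: Proof of Lemma 1(ii).** By admissibility,
$$\|f-P_Jf\|_{L^1(\mu)}\le\sum_{j\ge J}e_j,\qquad e_j=\sum_{\lambda\in\Lambda_j}|c_\lambda|\,\mu(S_\lambda).$$
In case (a),
$$e_j\le C\Big(\sum_{\lambda\in\Lambda_j}|c_\lambda|^p\mu(S_\lambda)\Big)^{\bar p/p}\le C\big(LA^{1/p}2^{-j\gamma\alpha}\big)^{\bar p}=C\big(L_*(A2^{-j\gamma})^\alpha\big)^{\bar p}.$$
The first inequality is Hölder's when $p\ge1$, and follows from $|c_\lambda|\le U$ when $p<1$. In case (b), using $|c_\lambda|\le U$ again when $p<1$,
$$e_j\le U\max_{\lambda\in\Lambda_j}|c_\lambda|\le C\big(L2^{-j(s-d/p)}\big)^{\bar p}.$$
Summing these geometric series from $J\ge J_*$ proves the claim.

**Step 3: Proof of Lemma 2.** We have $\Phi(Z,V)=\delta^2(2\pi)^{-1/2}\int_{\mathbb R} e^{aZ-a^2V/2}\,da$. Convexity in $Z$, followed by $\cosh(ah)\le e^{a^2h^2/2}$, gives
$$\Phi(Z_i,V_i)+z_iw_i\le\frac{\Phi(Z_{i-1}+h_i,V_i)+\Phi(Z_{i-1}-h_i,V_i)}2\le\Phi(Z_{i-1},V_{i-1}).$$
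Since $\Phi(0,\delta^2)=\delta$, summation yields, with $x=|Z_n|/\sqrt{V_n}$,
$$\sum_{i\le n}z_i(w_i-u)\le\delta+\Big(|u|\sqrt{V_n}\,x-\delta^2V_n^{-1/2}e^{x^2/2}\Big).$$
Because $x\le e^{x^2/4}$, the bracket is positive only if $e^{x^2/4}<|u|V_n/\delta^2$. In that case $x\le2\sqrt{\log(1+|u|V_n/\delta^2)}$, which proves the bound. The clipped version follows from (3).

**Step 4: Conclusion.** Let $n_\lambda=\#\{t:x_t\in S_\lambda\}$. This is an integer with mean $T\mu(S_\lambda)$, so
$$\mathbb E\sqrt{n_\lambda}\le\rho\big(T\mu(S_\lambda)\big).\tag{6}$$
At most $DT=1/\delta$ rules are ever active. Each of them ends with $V\le2n_\lambda\le2T$ and has $|c_\lambda|\le L2^{Jd}$. The Lipschitz property, convexity and Lemma 2 give
$$R_T(f)\le\sum_t|f-P_Jf|(x_t)+1+C\sqrt{J+\log(T(1+L))}\sum_{|\lambda|<J}|c_\lambda|\sqrt{n_\lambda}.$$
By Lemma 1(ii), the first sum has expectation at most $CL_*T^{1-\alpha}$. By (6) and Lemma 1(i) with $\theta=1$, the last sum has expectation at most
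$$CL_*\Big(\sqrt T\sum_{M\le T}M^{1/2-\alpha}+T\sum_{M>T}M^{-\alpha}\Big),$$
times $J$ if $s=d/p$. Here $M$ ranges over powers of two. The bracket is at most $CT^{\max\{1/2,1-\alpha\}}$, times $\log T$ if $\alpha=1/2$. ∎

## B Proof of Theorem 2

Write $\mathcal L=\log(JT)$. Choose $\eta=2^{-i}/(24Y)\in\mathcal H$ with $\tau\le2^i<2\tau$. Then
$$\eta\le\frac1{24Y\tau},\qquad\frac1\eta\le CJ\tau,\qquad\eta D\tau\le1.$$
By construction and (W2), all expert predictions, $\tilde y_t$ and $P_Jf(x_t)$ lie in $[-Y,Y]$. The function $\omega(r)=r-4\eta r^2$ is nondecreasing and $2$-Lipschitz on $[-2Y,2Y]$.

**Step 1: Reduction to a quadratic surrogate.** Let $r_t=g_t(\hat y_t-f(x_t))\in[-2,2]$. For $\kappa>0$, concavity of $e^{-\kappa\ell_t}$ gives
$$\ell_t(\hat y_t)-\ell_t(f(x_t))\le\kappa^{-1}\log(1+\kappa r_t)\le r_t-\kappa r_t^2/6,$$
since $\log(1+x)\le x-x^2/6$ on $(-1,2]$. The final bound also holds for $\kappa=0$, by convexity.

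If $\tau=1/\kappa$, then $4\eta\le\kappa/6$. If $\tau=\sqrt T$, then $4\eta\sum_tr_t^2\le16\eta T\le\tau$. In both cases, $R_T(f)\le\tau+\sum_t\omega(r_t)$.

By (3), $r_t\le\tilde g_t(\tilde y_t-f(x_t))$. With $u_t=P_Jf(x_t)$, the properties of $\omega$ give
$$R_T(f)\le\tau+\sum_t\omega\big(\tilde g_t(\tilde y_t-u_t)\big)+2\sum_t|f(x_t)-u_t|.\tag{7}$$

**Step 2: The oracle partition.** For each pair $(Q,\lambda)$ with $Q\in\mathcal D_j$, $j<J$ and $\lambda\in\Lambda(Q)$, set
$$\zeta_{Q,\lambda}=|c_\lambda|\,\|\psi_\lambda\mathbf 1_Q\|_T,\qquad\text{and let}\qquad\Sigma=\sum_{(Q,\lambda)}\min\{\tau,\zeta_{Q,\lambda}\}.$$
By (W1), each $\lambda$ belongs to a bounded number of pairs. Hence
$$\Sigma\le C\sum_{|\lambda|<J}\min\{\tau,|c_\lambda|\|\psi_\lambda\|_T\}.\tag{8}$$

Call a pair *heavy* if $\zeta_{Q,\lambda}>\tau$. There are at most $\Sigma/\tau$ heavy pairs. Starting from $\mathcal X$, split every cube that contains or equals the cube of a heavy pair. Each heavy pair causes at most $J$ splits. The resulting partition $\mathcal P$ has cells of level at most $J$, and
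$$|\mathcal P|\le1+2^dJ\Sigma/\tau.$$
Let $\mathcal I$ be the set of pairs whose cube is contained in, or equal to, a cell of $\mathcal P$. None of them is heavy, so
$$\sum_{\mathcal I}\zeta_{Q,\lambda}\le\Sigma,\qquad\eta D\sum_{\mathcal I}\zeta_{Q,\lambda}^2\le\eta D\tau\Sigma\le\Sigma.\tag{9}$$

If the cell containing $x_t$ has level $j$, write $a_t,b_t$ for the values of $a_{j,\eta},b_{j,\eta}$ at round $t$. Set $a_t^*=P_jf(x_t)$ and $b_t^*=u_t-a_t^*$. Then $b_t$ is the sum of $w_{Q,\lambda,\eta}\psi_\lambda(x_t)$ over exactly those pairs of $\mathcal I$ that are active at round $t$. There are at most $D$ of them, and $b_t^*$ is the same sum with coefficients $c_\lambda$.

**Step 3: Aggregation.** By the definition of $\tilde y_t$, line 4 preserves the total weight of the awake experts. All multipliers lie in $[1/2,3/2]$. At most $N=T(J+1)|\mathcal H|$ experts are ever awake, so no weight exceeds $N$, and $\log N\le C\mathcal L$.

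Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the factors of $W_{Q,\eta}$, and sum over $Q\in\mathcal P$. Since $(\tilde y_t-a_t-b_t)^2\le2(\tilde y_t-a_t)^2+2b_t^2$, we get
$$\sum_t\tilde g_t(\tilde y_t-a_t-b_t)\le\frac{C|\mathcal P|\mathcal L}\eta+2\eta\sum_t\tilde g_t^2\big[(\tilde y_t-a_t)^2+b_t^2\big].\tag{10}$$

**Step 4: Scaling coefficients.** We use Theorem 2 of Hazan, Agarwal and Kale (2007). Consider a compact convex subset of $\mathbb R^m$ with diameter $\Delta$, and $\eta$-exp-concave losses with gradients of norm at most $G'$. Then ONS has regret $O(m(\eta^{-1}+G'\Delta)\log(en))$ after any number $n$ of rounds.

For $|a|\le U^2$, we have $|H_t'(a)|\le2|\tilde g_t|$ and $H_t''(a)=4\eta\tilde g_t^2\ge\eta H_t'(a)^2$. So the losses of line 5 are $\eta$-exp-concave, with gradients of norm at most $2\sqrt U$. On each cell, compare with the vector given by (W2). This yields
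$$\sum_t\big[\tilde g_t(a_t-a_t^*)+2\eta\tilde g_t^2(\tilde y_t-a_t)^2\big]\le\frac{C|\mathcal P|\mathcal L}\eta+2\eta\sum_t\tilde g_t^2(\tilde y_t-a_t^*)^2.\tag{11}$$

**Step 5: Detail coefficients.** For $|w|\le U$, we have $|\chi_t'(w)|\le|z|(1+4\eta DU)\le2|\psi_\lambda(x_t)|$, so the hints are valid. By convexity and Lemma 2, the rule of a pair $(Q,\lambda)$ satisfies, over its active rounds,
$$\sum_t\big[\chi_t(w_{Q,\lambda,\eta})-\chi_t(c_\lambda)\big]\le C\sqrt{\mathcal L}\,(\delta+\zeta_{Q,\lambda}).$$
Sum this over the pairs of $\mathcal I$ that are ever active. There are at most $1/\delta$ of them.

By the Cauchy–Schwarz inequality, the quadratic parts of the terms $\chi_t(w_{Q,\lambda,\eta})$ at round $t$ add up to at least $2\eta\tilde g_t^2b_t^2$. By (9), the quadratic parts of all the terms $\chi_t(c_\lambda)$ add up to at most $2\Sigma$. Therefore
$$\sum_t\big[\tilde g_t(b_t-b_t^*)+2\eta\tilde g_t^2b_t^2\big]\le C\sqrt{\mathcal L}\,(1+\Sigma).\tag{12}$$
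The Cauchy–Schwarz inequality and (9) also give $\eta\sum_t\tilde g_t^2(b_t^*)^2\le\Sigma$.

**Step 6: Conclusion.** Add (10), (11) and (12). The quadratic terms in $a_t$ and $b_t$ cancel. Using $(\tilde y_t-a_t^*)^2\le2(\tilde y_t-u_t)^2+2(b_t^*)^2$, we obtain
$$\sum_t\omega\big(\tilde g_t(\tilde y_t-u_t)\big)\le\frac{C|\mathcal P|\mathcal L}{\eta}+C\sqrt{\mathcal L}\,(1+\Sigma)\le CJ^2\mathcal L\,(\tau+\Sigma).$$
Together with (7) and (8), this proves the theorem. ∎

## C Proof of Theorem 3

Write $\varepsilon=L_*T^{-\alpha}$.

**Step 1: The upper bound.** If $\varepsilon\ge1$, use $R_T(f)\le2T$. Otherwise $\mathsf r_T=L_*^\theta T^{1-\alpha\theta}$, and we take expectations in Theorem 2.

By Lemma 1(ii), the approximation term contributes at most $CT\varepsilon^{\bar p}\le C\mathsf r_T$. Also $\tau\le C\mathsf r_T$, because $L_*\ge1$, with $\alpha\theta\le1/2$ when $\kappa=0$ and $\alpha\theta<1$ when $\kappa>0$.

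Indices with $\mu(S_\lambda)=0$ contribute nothing. Since $\|\psi_\lambda\|_T\le\sqrt{n_\lambda}$, (6) shows that an index $\lambda\in\mathcal B_M$ contributes at most $\min\{\tau,|c_\lambda|\rho(T/M)\}$ to the expected capped sum. This is at most $C|c_\lambda|^\theta\rho(T/M)$, since $|c_\lambda|\le U$. When $\kappa>0$, it is also at most $\kappa^{\theta-1}|c_\lambda|^\theta(T/M)^{\theta/2}$.

By Lemma 1(i), the block $\mathcal B_M$ thus contributes at most $CJ$ times
$$\begin{cases}L_*^\theta\,TM^{-\alpha\theta}&\text{if }M>T,\\ L_*^\theta\,T^{1/2}M^{1/2-\alpha\theta}&\text{if }M\le T\text{ and }\kappa=0,\\ L_*^\theta\,T^{\theta/2}M^{1-\theta(\alpha+1/2)}&\text{if }M\le T\text{ and }\kappa>0.\end{cases}$$
Each expression equals $\mathsf r_T$ at $M=T$. The first decays geometrically over the blocks. The other two are nondecreasing in $M$, by the choice of $\theta$. The sum over blocks is therefore at most $CJ\log(T)\,\mathsf r_T$, which proves (i).

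**Step 2: A lower bound for disjoint supports.** For a Borel function $\psi$ with $|\psi|\le1$, let $K(\psi)$ be the unique $K>0$ such that
$$T\int\min\{|\psi|/K,\ \psi^2/K^2\}\,d\mu=1.\tag{13}$$
Set $K(\psi)=0$ if $\psi$ vanishes $\mu$-almost everywhere. This functional is positively homogeneous and monotone in $|\psi|$, and $K(\mathbf 1_E)=\rho(T\mu(E))$.

**Lemma 3.** *Let $\mu$ be any probability measure. Let $(\psi_\lambda)_{\lambda\in I}$ be finitely many Borel functions bounded by $1$, no two of which are nonzero at the same point, and let $\beta_\lambda\in[0,1]$. For every learner there are $f=\sum_{\lambda\in I}c_\lambda\psi_\lambda$ with $|c_\lambda|\le\beta_\lambda$, and an environment with i.i.d. inputs of law $\mu$ and losses (4), such that*
$$\mathbb ER_T(f)\ge2^{-8}\sum_{\lambda\in I}\min\{1/\kappa,\ \beta_\lambda K(\psi_\lambda)\}.$$

*Proof.* Write $K_\lambda=K(\psi_\lambda)$, discard the indices where it vanishes, and set $h_\lambda=[\psi_\lambda/K_\lambda]_1$. From (13) and $\psi_\lambda^2\le\max\{1,K_\lambda\}\,h_\lambda\psi_\lambda$, we get
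$$T\int h_\lambda\psi_\lambda\,d\mu=K_\lambda,\qquad T\int h_\lambda^2\,d\mu\le1,\qquad T\int\psi_\lambda^2\,d\mu\le K_\lambda\max\{1,K_\lambda\}.$$

Under a reference law $\mathbb P_0$, let the inputs be i.i.d. with law $\mu$, and let the $\xi_t$ be independent fair signs. Define martingales by $m_{\lambda,0}=0$ and
$$m_{\lambda,t}=m_{\lambda,t-1}+\tfrac14\,\xi_th_\lambda(x_t)\,\mathbf 1\{|m_{\lambda,t-1}|\le1/2\}.$$
Then $|m_{\lambda,t}|\le3/4$ and $\mathbb E_0m_{\lambda,t}^2\le1/16$. Hence the indicator equals one with probability at least $3/4$. Orthogonality of martingale increments gives
$$\mathbb E_0\Big[m_{\lambda,T}\sum_t\xi_t\psi_\lambda(x_t)\Big]\ge\frac3{16}K_\lambda.\tag{14}$$

For $\sigma\in\{-1,1\}^I$, put $\Pi_t^\sigma=\prod_\lambda(1+\sigma_\lambda m_{\lambda,t})>0$. At most one factor changes in each round. So, given the past and $x_t$, the ratio $\Pi^\sigma_t/\Pi^\sigma_{t-1}$ averages to one over the two values of $\xi_t$.

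Let environment $\sigma$ draw $x_t\sim\mu$ independently of the past, and choose each value of $\xi_t$ with probability $\Pi_t^\sigma/(2\Pi_{t-1}^\sigma)$. The resulting law of the game has density $\Pi_T^\sigma$ with respect to $\mathbb P_0$. Pair this environment with
$$f_\sigma=\sum_\lambda\sigma_\lambda b_\lambda\psi_\lambda,\qquad b_\lambda=\tfrac18\min\{\beta_\lambda,\,1/(\kappa K_\lambda)\}.$$

Now average uniformly over $\sigma$. The average of $\Pi_T^\sigma$ is $1$, and that of $\sigma_\lambda\Pi_T^\sigma$ is $m_{\lambda,T}$. Also, $f_\sigma^2=\sum_\lambda b_\lambda^2\psi_\lambda^2$ does not depend on $\sigma$. The learner's average loss equals its expected loss under $\mathbb P_0$, which is nonnegative. By (14), the average regret is at least
$$\frac18\sum_\lambda b_\lambda K_\lambda\Big(\frac38-\kappa b_\lambda\max\{1,K_\lambda\}\Big)\ge\frac1{32}\sum_\lambda b_\lambda K_\lambda.$$
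Some $\sigma$ attains at least this value. ∎

**Step 3: Least favorable input laws.** Fix $M=2^{id}\le T$, with an integer $i\ge0$.

*Case (a).* Let $j=\lfloor\gamma^{-1}\log_2(AM)\rfloor\ge i$. Select one cube of $\mathcal D_j$ inside each cube of $\mathcal D_i$, and let $\mu$ be uniform on their union. A cube of level $k$ has mass at most
$$2^{-kd}\ \text{ if }k\le i,\qquad 1/M\ \text{ if }i\le k\le j,\qquad2^{-(k-j)d}/M\ \text{ if }k\ge j.$$
Since $1/M\le A2^{-j\gamma}$ and $\gamma\le d$, Assumption 1 holds. In each selected cube, choose a wavelet of level $j+j_1$ by (W3).

*Case (b), with $A=1$.* Let $j=\lceil\gamma^{-1}\log_2M\rceil\ge i$. Select the $M$ cubes of $\mathcal D_j$ inside one cube of $\mathcal D_{j-i}$. In each of them, choose a wavelet of level $j+j_1$ by (W3), and put mass $1/M$ at a point where its absolute value is at least $1/2$. The number of charged cubes of level $k$ is
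$$1\ \text{ if }k\le j-i,\qquad M2^{-(j-k)d}\ \text{ if }j-i\le k\le j,\qquad M\ \text{ if }k\ge j.$$
Since $M\le2^{j\gamma}$ and $\gamma\le d$, Assumption 1 holds.

In both cases the $M$ chosen wavelets have disjoint supports and satisfy $\mu\{|\psi_\lambda|\ge1/2\}\ge1/(CM)$. As $M\le T$, this gives $K(\psi_\lambda)\ge C^{-1}\sqrt{T/M}$. Moreover, $2^{j\gamma}$ is within a constant factor of $AM$, so
$$L\,2^{(j+j_1)(d/p-s)}\ge C^{-1}L_*M^{1/p-\alpha}.$$
Hence any combination of $n\le M$ of these wavelets, with coefficients bounded by $C^{-1}\min\{1,L_*M^{-\alpha}(M/n)^{1/p}\}$, is a continuous member of $\mathcal F$, for every $q$. Lemma 3 gives expected regret at least
$$\frac nC\,\min\Big\{\frac1\kappa,\ \sqrt{T/M}\,\min\big\{1,\,L_*M^{-\alpha}(M/n)^{1/p}\big\}\Big\}.\tag{15}$$
Rounding $n$ and $M$ changes them by bounded factors, so (15) holds for all real $1\le n\le M\le T$.

**Step 4: Choice of $n$ and $M$.** If $\varepsilon\ge1$, which includes every case with $\alpha\le0$, take $n=M=T$. Then (15) is at least $T/C$. If $\varepsilon<1$, choose as follows.

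| Value of $\theta$ | $M$ | $n$ | $L_*M^{-\alpha}(M/n)^{1/p}$ |
|---|---|---|---|
| $1$ | $T$ | $T$ | $\varepsilon$ |
| $p$ | $T$ | $T\varepsilon^\theta$ | $1$ |
| $1/(2\alpha)$, with $\kappa=0$ | $T\varepsilon^\theta$ | $M$ | $1$ |
| $2/(2\alpha+1)$, with $\kappa>0$ | $T\varepsilon^\theta$ | $M$ | $\sqrt{M/T}$ |

In the third row, the exponent on $\varepsilon$ in the entry for $M$ is to be doubled: we take $n=M=T\varepsilon^{2\theta}=L_*^{1/\alpha}$. This lies in $[1,T]$, makes the last column equal to $1$, and turns (15) into $\sqrt{MT}/C=T\varepsilon^\theta/C$.

In the other rows, the choices are allowed because $1\le T^{1-\alpha\theta}\le T\varepsilon^\theta\le T$. Since $1/\kappa\ge1$, substitution shows that (15) is at least $T\varepsilon^\theta/C$ there too. In every case the regret is at least $\mathsf r_T/C$. ∎

## D Proof of Theorem 4

Fix $f\in\mathcal F_{\mathcal C}$. With $K_\lambda=K(\psi_\lambda)$ as in (13), set
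$$\Theta=\sum_{|\lambda|<J}\min\{\tau,|c_\lambda|K_\lambda\}.$$

**Step 1: The regret in terms of $\Theta$.** Split $\psi_\lambda$ according to whether its absolute value exceeds $K_\lambda$. Use Jensen's inequality on the small part and $\|\cdot\|_2\le\|\cdot\|_1$ on the large part. By (13),
$$\mathbb E\|\psi_\lambda\|_T\le\Big(T\int_{|\psi_\lambda|\le K_\lambda}\psi_\lambda^2\,d\mu\Big)^{1/2}+T\int_{|\psi_\lambda|>K_\lambda}|\psi_\lambda|\,d\mu\le2K_\lambda.$$
Theorem 2 then gives
$$\mathbb ER_T(f)\le CJ^2\log(JT)(\tau+\Theta)+2T\|f-P_Jf\|_{L^1(\mu)}.$$

**Step 2: Comparison with $\mathcal V_T$.** By (W1), each $S_\lambda$ meets a bounded number of supports of the same level. Greedy coloring splits the indices with $|\lambda|<J$ into at most $CJ$ families, each with pairwise disjoint supports. One family carries at least $\Theta/(CJ)$ of the sum.

Apply Lemma 3 to this family with $\beta_\lambda=|c_\lambda|/U$. The resulting comparator has a finite expansion and is bounded by $1$. By solidity, it belongs to $\mathcal F_{\mathcal C}$. Since $\tau\le1/\kappa$, we obtain $\Theta\le CJ\,\mathcal V_T$.

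Finally, apply Lemma 3 to the single function $\psi=1$, with $\beta=1$ and $K(\psi)=\sqrt T$. By solidity, all constants in $[-1,1]$ belong to $\mathcal F_{\mathcal C}$, so $\tau\le2^8\,\mathcal V_T$. Substituting both bounds in Step 1 completes the proof. ∎
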